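# Boosting with Multiple Complementary Labels: The Exact Power of Wrappers

Claude

*Autonomous unpublished manuscript*

## Abstract

A *wrapper* converts examples with *multiple complementary labels* (MCLs) into input for an existing base learner. Known wrappers split each set into single labels, which is thought to dilute the supervision. We ask how accurate the best wrapper can be. We assume that the correct class is a function of the instance, and that the base learner is a black box with expected error at most $\alpha<1/2$ under every instance distribution.

First, we show that *one spare label* decides the answer for uniformly drawn MCLs. If the sets are larger than those the base learner needs, a simple wrapper reaches error $O(\log n/n)$ from $n$ examples. If they have the same size and leave at least two candidate classes, no wrapper of polynomial cost can guarantee any improvement on $\alpha$.

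Second, we determine the *optimal error of wrappers for every pair of finite supervision models*, provided that the base learner's model distinguishes the classes. The models may include unknown, instance-dependent labelers. The optimal error is given by finitely many linear programs. It is approached at polynomial cost when the models are fixed, and the matching lower bound is unconditional. Consequently, such a model can boost its own learners to arbitrary accuracy if and only if it can boost learners that require ordinary labels.

## 1. Introduction

Exact labels are costly, and many cheaper annotations have been studied in their place. Examples are *noisy labels* (Angluin & Laird, 1988), *positive and unlabeled data* (Elkan & Noto, 2008), *partial labels* (Cour et al., 2011), and *complementary labels* (Ishida et al., 2017; 2019; Yu et al., 2018). Each kind has its own algorithms, so it is natural to reuse an algorithm for one kind on data of another.

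A complementary label (CL) names a wrong class. Feng et al. (2020) allowed several CLs per example and gave two wrappers that pass them, one at a time, to a single-CL learner. They argued that this dilutes the supervision, and obtained their best results with losses that emphasize hard examples. This suggests a question: *can a wrapper itself emphasize hard examples, and how much accuracy can it gain by doing so?* With ordinary labels, the answer is boosting (Schapire, 1990). With CLs there is an obstacle. Selecting the examples whose CL contradicts the current prediction changes the distribution of the CLs, and this voids the base learner's guarantee.

We formalize the question in Section 3, and remove the obstacle in Section 4.1. One CL certifies a mistake, and the others rebuild an exactly uniform annotation. Thus any single-CL learner with distribution-free error below $1/2$ attains a nearly $1/n$ rate when it is wrapped with pairs of CLs.

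We then solve the general problem (Section 4.2). For two finite supervision models and a base error $\alpha<1/2$, we define an explicit number $\phi(\alpha)$. A wrapper approaches error $\phi(\alpha)$ at polynomial cost. If the base learner's model distinguishes the classes, no wrapper of polynomial cost does better. Finally, we characterize the models that can boost their own learners, and show that the spare label is necessary (Section 4.3). All results concern deterministic correct labels, and all negative results concern black-box wrappers.

## 2. Related Work

This section fixes notation and reviews the closest results.

### 2.1. Multi-Class Classification

Let $\mathcal X$ be a countable instance space and $[k]=\{1,\dots,k\}$ the set of classes. An unknown *target* $f:\mathcal X\to[k]$ gives the correct class $y=f(x)$. For a distribution of instances, the error of a classifier $h$ is
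$$\mathrm{err}(h)=\Pr[h(x)\ne f(x)].$$

### 2.2. Complementary-Label Learning

In the model of Feng et al. (2020), a size $s\in\{1,\dots,k-1\}$ is drawn from a distribution $p(s)$, independently of $x$. The annotation $\bar Y$ is then a uniform $s$-subset of $[k]\setminus\{y\}$. We call these *uniform MCLs*. The case $s=1$ is due to Ishida et al. (2017). In that case, for any function $\psi$,
$$\textstyle\sum_{j=1}^k\psi(x,j)-(k-1)\psi(x,\bar y)\tag{1}$$
is an unbiased estimate of $\psi(x,y)$ (Ishida et al., 2019). Feng et al. extended this estimator to sets and proved an estimation error bound of typical order $n^{-1/2}$, which also covers stochastic labels. For realizable problems, Liu & Dietterich (2014) obtained nearly $1/n$ rates by empirical risk minimization, without a guarantee on running time.

### 2.3. Boosting

With ordinary labels, a distribution-free learner with error bounded below $1/2$ can be made arbitrarily accurate (Schapire, 1990; Freund & Schapire, 1997). Brukhim et al. (2023) study weaker multi-class conditions.

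For binary labels flipped with probability $\eta$, Kalai & Servedio (2005) boosted noise-tolerant learners to error close to $\eta$. They also showed that efficient black-box boosters cannot do better if one-way functions exist. Diakonikolas et al. (2021) proved analogous results for Massart noise, with error measured against the noisy labels. Makhija & Saket (2024) gave impossibility results for aggregate labels.

Each of these works treats a particular kind of supervision. We know of no earlier characterization for general supervision, and of no boosting theorem for CLs.

## 3. Supervision Models and Wrappers

We first describe a setting broad enough to contain the examples above, and then define wrappers in it.

### 3.1. Data Generation Process

A *finite supervision model* $\mathcal Q$ consists of a finite set $\mathcal O$ of annotations and a finite set $\Theta$ of *types*. Each type $\theta$ has a class $y_\theta$ and a distribution $Q_\theta$ on $\mathcal O$, written as a row vector. Every class has at least one type. Put
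$$\mathcal Q_y=\mathrm{conv}\{Q_\theta:y_\theta=y\}.$$
The model *distinguishes the classes* if $\mathcal Q_1,\dots,\mathcal Q_k$ are pairwise disjoint.

A *$\mathcal Q$-problem with target $f$* is a distribution of pairs $(x,\theta)$ with $y_\theta=f(x)$. An example is $(x,o)$ with $o\sim Q_\theta$, and the type is hidden. Equivalently, the labeler may use any distribution in $\mathcal Q_{f(x)}$ at each instance $x$.

Ordinary labels, class-conditional noise and uniform MCLs have one type per class. Massart noise and partial labels with bounded ambiguity degree are described by polytopes, whose vertices serve as types.

We also use the model $\mathcal M(s,\rho)$ of *biased MCLs*, where $0\le\rho<1$. With probability $1-\rho$, the labeler reports a uniform $s$-set of wrong classes. Otherwise it reports any $s$-set of wrong classes, possibly depending on $x$. The types are the pairs $(y,\bar Y)$ consisting of the class and the preferred set. This model distinguishes the classes, since each wrong class is reported with positive probability.

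### 3.2. Base Learners and Wrappers

Let $\mathcal B$ be a second finite supervision model, with annotation set $\mathcal Z$. A *base learner* $A$ maps any sequence of $m$ pairs in $\mathcal X\times\mathcal Z$ to a classifier, possibly at random. It is an *$(\alpha,m)$-learner for $f$ under $\mathcal B$* if, on every $\mathcal B$-problem with target $f$, its output on $m$ independent examples has expected error at most $\alpha$. A distribution-free learner for a hypothesis class has this property for every $f$ in the class.

A *wrapper* draws examples from a $\mathcal Q$-problem, calls $A$ on sequences of its choice, and outputs a classifier. It may discard, repeat, alter or invent examples. It knows $\mathcal Q$, $\mathcal B$, $\alpha$ and $m$, and has only black-box access to $A$. In running times, a real arithmetic operation, a call to $A$, and an evaluation of a returned classifier each count as one step.

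## 4. Boosting with Wrappers

We begin with a wrapper for MCLs. We then derive the optimal error for general models and draw its consequences.

### 4.1. A Wrapper with One Spare Label

Suppose that the data are uniform MCLs with size distribution $p(s)$, and that the base learner needs uniform sets of size $r$. Assume that
$$\kappa=\sum_{s>r}p(s)\frac{s}{k-1}>0 .$$
The next lemma reweights examples by their hidden class without disturbing the annotation.

**Lemma 1.** *Let $a\in[k]$ and $0\le w_-\le w_+\le1$. There is a randomized rule that reads $\bar Y$ and either discards the example or outputs an $r$-set. It outputs a set with probability $\kappa w_-$ if $y=a$, and with probability $\kappa w_+$ otherwise. Given $y$ and that there is an output, the output is a uniform $r$-subset of $[k]\setminus\{y\}$.*

Appendix A.1 gives the rule and the proof.

Lemma 1 treats all classes but one alike, whereas the usual multi-class boosting weights depend on the number of votes for each class. We therefore combine classifiers with the majority counter of Boyer & Moore (1991), which remembers only one class. We cap the weights as in smooth boosting (Domingo & Watanabe, 2000; Servedio, 2003).

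**The wrapper.** For $\gamma\in(0,1/2)$ and $\varepsilon\in(0,1)$, set
$$\lambda=\frac\gamma2,\qquad I=\Big\lceil\frac8{\gamma^2}\ln\frac4\varepsilon\Big\rceil,\qquad N=\Big\lceil\frac{4m}{\kappa\varepsilon}\Big\rceil,\qquad g(v)=\min\{1,e^{-v}\}.$$
Each instance has a leader $a(x)$ and a counter $c(x)$, initially $1$ and $0$. They are computed on demand from the stored classifiers. For $i=0,\dots,I-1$:

1. Draw $N$ fresh examples. Apply Lemma 1 to each, with $a=a(x)$ and
$$w_\mp=g\big(\ln(4/\varepsilon)-\lambda^2i\pm\lambda c(x)/2\big).$$
2. If fewer than $m$ examples survive, go to the next round. Otherwise run $A$ on the first $m$ survivors to obtain $h$.
3. Where $c(x)=0$, set $a(x)=h(x)$ and $c(x)=1$. Elsewhere, increase $c(x)$ by one if $h(x)=a(x)$, and decrease it by one if not.

The output is the final leader $a(\cdot)$.

**Theorem 1.** *If $A$ is a $(\frac12-\gamma,m)$-learner for the target under uniform MCLs of size $r$, this wrapper has expected error at most $\varepsilon$. It makes at most $I$ calls to $A$, and the number of examples it uses is*
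$$IN=O\Big(\frac{m}{\kappa\gamma^2\varepsilon}\log\frac4\varepsilon\Big).$$

The proof is in Appendix A.3.

For $r=1$ and pairs of CLs, $\kappa=2/(k-1)$. The base learner is only ever asked for constant accuracy, so its own convergence rate is irrelevant. For example, Eq. (1) answers statistical queries (Kearns, 1998) from single CLs. Hence every class that is efficiently and distribution-freely learnable by statistical queries is efficiently learnable from pairs of CLs at rate $O(\log n/n)$.

For a fixed size $s>r$, the factor $1/(\kappa\varepsilon)$ is unavoidable. Take $\varepsilon\le1/8$ and two targets that differ only at an instance of mass $8\varepsilon$. Their example distributions have total variation distance $8\varepsilon\kappa$. With at most $1/(16\kappa\varepsilon)$ examples, any method therefore has expected error at least $2\varepsilon$ on one of them.

### 4.2. The Optimal Error of Wrappers

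Now let $\mathcal Q$ and $\mathcal B$ be arbitrary finite supervision models. A *filter* is a nonnegative matrix $T\in\mathbb R^{\mathcal O\times\mathcal Z}$. When its row sums are at most one, it replaces $o$ by $z$ with probability $T(o,z)$ and otherwise discards the example. This is a garbling in the sense of Blackwell (1953), with rejection allowed.

A filter is *valid* on $L\subseteq\Theta$ if
$$Q_\theta T\in\mathrm{cone}(\mathcal B_{y_\theta})\quad\text{for all }\theta\in L .$$
Its *weight* $w_\theta$ is the total mass of $Q_\theta T$. The weight vectors of the filters valid on $L$ form a polyhedral cone $W_L\subseteq\mathbb R_{\ge0}^L$.

For a nonnegative vector $v$ indexed by types, let $|v|$ be its total mass and $v[a]$ its mass on types of class $a$. Products of vectors are taken coordinatewise.

**Definition 1.** A distribution $\pi$ on $\Theta$ with support $L$ is *$\alpha$-stuck* if
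$$\max_a\,(\pi w)[a]\ge(1-\alpha)|\pi w|\quad\text{for all }w\in W_L.$$
The *error floor* is
$$\phi_{\mathcal Q,\mathcal B}(\alpha)=\sup\big\{1-\max_a\pi[a]\;:\;\pi\text{ is }\alpha\text{-stuck}\big\}.\tag{2}$$

In words, a population is stuck if a constant classifier meets the base learner's guarantee after every valid filter. We drop the subscripts when the models are clear.

**Lemma 2.** *Let $0<\alpha<1/2$.*

*(a) If $\pi$ is $\alpha$-stuck with support $L$, a single class $a$ satisfies $(\pi w)[a]\ge(1-\alpha)|\pi w|$ for all $w\in W_L$.*

*(b) If $\alpha<\alpha'<1/2$, then $\phi(\alpha)\le\phi(\alpha')\le\frac{\alpha'(1-\alpha)}{\alpha(1-\alpha')}\phi(\alpha)$.*

*(c) $\phi(\alpha)=0$ if and only if, for every $L$ that meets at least two classes and every class $a$ that $L$ meets, some nonzero $w\in W_L$ has $w[a]=0$.*

The proof is in Appendix B.1.

By part (a), $\phi(\alpha)$ is given by finitely many linear programs. For each pair $(L,a)$, the generators of $W_L$ cut out a polytope of distributions on $L$. We keep the polytopes that contain a point with support exactly $L$, and maximize the concave piecewise-linear function $1-\max_b\pi[b]$ over them.

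The next two theorems are our main result.

**Theorem 2.** *Fix finite supervision models $\mathcal Q,\mathcal B$ and $\alpha\in(0,1/2)$. For every $\varepsilon\in(0,1)$ and $m$, there is a wrapper that has expected error at most $\phi(\alpha)+\varepsilon$ on every $\mathcal Q$-problem, given any $(\alpha,m)$-learner for its target under $\mathcal B$. Its number of examples and its running time are polynomial in $m$ and $1/\varepsilon$, with degree depending on $\mathcal Q$.*

The proof is in Appendix B.2.

**Theorem 3.** *Suppose in addition that $\mathcal B$ distinguishes the classes. For every $\varepsilon>0$, there is $c>0$ such that the following holds for all large $d$, with $\mathcal X=\{0,1\}^d$ and $m=d^5+d$. For every wrapper that uses at most $2^{cd}$ examples and $2^{cd}$ calls, there are a $\mathcal Q$-problem and an $(\alpha,m)$-learner for its target under $\mathcal B$ on which the wrapper has expected error at least $\phi(\alpha)-\varepsilon$.*

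The proof is in Appendix B.3.

Theorem 3 does not restrict the wrapper's computation or the way it builds its calls. Together, the theorems show that filtering examples one at a time is already optimal.

Theorem 2 must overcome two difficulties. First, an instance-dependent labeler generally admits no unbiased risk estimator, so the wrapper cannot measure its progress. It instead maintains a pessimistic guess about the type of each instance, and uses the base learner's guarantee to correct that guess. Second, some filters become valid only after certain types have been ruled out. The wrapper therefore eliminates types recursively.

As a check, let $\mathcal Q$ and $\mathcal B$ flip a binary label with probabilities $0<\eta\le\eta'<1/2$, and let $Q$ and $B$ be their matrices. A filter valid on both types equals $Q^{-1}\mathrm{diag}(w)B$. For $w\neq0$, it is nonnegative exactly when $1/\Gamma\le w_1/w_2\le\Gamma$, where $\Gamma=\frac{\eta'(1-\eta)}{\eta(1-\eta')}$. Thus $\phi(\alpha)=\alpha/(\alpha+(1-\alpha)\Gamma)$. As $\alpha,\eta'\to1/2$, this tends to the barrier $\eta$ of Kalai & Servedio (2005).

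### 4.3. When Boosting Is Possible

Schapire's theorem says that ordinary labels can boost their own learners. We now identify all models with this property. Say that $L\subseteq\Theta$ *exposes* a class $b$ if some annotation can be produced by a type in $L$, and all types in $L$ that can produce it have class $b$.

**Theorem 4.** *For a finite supervision model $\mathcal Q$ and $\alpha\in(0,1/2)$, the following are equivalent.*

*(a) $\phi_{\mathcal Q,\mathcal Q}(\alpha)=0$.*

*(b) Every set of types that meets at least two classes exposes at least two classes.*

*(c) $\phi_{\mathcal Q,\mathcal B}(\alpha)=0$ for every finite supervision model $\mathcal B$.*

*(d) $\phi_{\mathcal Q,\mathcal B}(\alpha)=0$ when $\mathcal B$ is the model of ordinary labels.*

The proof is in Appendix C.1.

So a model that distinguishes the classes can boost its own learners only if it can stand in for ordinary labels. In every other case, boosting needs data richer than what the base learner consumes. For MCLs, the required surplus is exactly one label, even when the labeler has an unknown bias.

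**Theorem 5.** *Let $\mathcal Q=\mathcal M(s,\rho)$ and $\mathcal B=\mathcal M(r,\rho')$, with $\rho,\rho'\in[0,1)$ and $\alpha\in(0,1/2)$.*

*(a) If $1\le r<s\le k-1$ and $\rho'\ge\rho\big/\big(\rho+(1-\rho)\frac s{k-1}\big)$, then $\phi(\alpha)=0$.*

*(b) If $1\le r=s\le k-2$, then $\phi(\alpha)>0$. If also $\rho'=\rho$, then $\phi(\alpha)=\alpha$.*

The proof is in Appendix C.2.

For example, let $k\ge3$ and let the CLs be uniform. Pairs of CLs boost a single-CL learner from error $0.49$ to any desired error. Single CLs cannot, at polynomial cost, boost every such learner from $0.01$ to $0.009$.

## 5. Conclusion

We determined the optimal error of black-box wrappers between finite supervision models, for deterministic targets, base error below $1/2$, and base models that distinguish the classes. For uniform MCLs, one spare label separates no improvement from a nearly $1/n$ rate. The general wrapper has a large polynomial cost, whereas the wrapper for uniform MCLs needs a number of examples only linear in $m/\kappa$. Stochastic targets, base errors of $1/2$ or more, and an empirical study remain for future work.

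## A. Proofs for the Spare-Label Wrapper

### A.1. Proof of Lemma 1

Let $s=|\bar Y|$, and discard the example if $s\le r$. Otherwise enter the *plain mode* with probability $w_-$, enter the *certifying mode* with probability $w_+-w_-$, and discard with the remaining probability.

- **Plain mode.** With probability $s/(k-1)$, output a uniform $r$-subset of $\bar Y$. Otherwise discard.
- **Certifying mode.** Discard if $a\notin\bar Y$. Otherwise, with probability $r/(k-1)$, output $a$ together with a uniform $(r-1)$-subset of $\bar Y\setminus\{a\}$. With the remaining probability, output a uniform $r$-subset of $\bar Y\setminus\{a\}$, which exists because $s>r$.

Condition on $y$ and on $s>r$. The plain mode has an output with probability $s/(k-1)$, and that output is uniform.

The certifying mode has no output if $y=a$, and has one with probability $s/(k-1)$ otherwise. Given $a\in\bar Y$, the set $\bar Y\setminus\{a\}$ is a uniform $(s-1)$-subset of $[k]\setminus\{y,a\}$. A uniform $r$-subset of $[k]\setminus\{y\}$ contains $a$ with probability $r/(k-1)$, and its other elements are uniform in $[k]\setminus\{y,a\}$. The output therefore has exactly this distribution.

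Averaging over the mode and over $s$ gives the stated probabilities. ∎

### A.2. A Sampling Fact

Suppose that each of $N$ i.i.d. examples independently survives a test with probability $\mu$. Given which examples survive, the survivors are i.i.d. from the distribution conditioned on survival. Moreover,
$$\mu\cdot\Pr[\text{fewer than }m\text{ survive}]\le m/N.\tag{3}$$
To see this, sum the following identity over $j<m$:
$$\mu\Pr[\mathrm{Bin}(N,\mu)=j]=\tfrac{j+1}{N+1}\Pr[\mathrm{Bin}(N+1,\mu)=j+1].$$

### A.3. Proof of Theorem 1

After $i$ rounds, let $u_i(x)=c(x)/2$ if $a(x)=f(x)$, and $u_i(x)=-c(x)/2$ otherwise. Each vote changes $u_i(x)$ by $\pm1/2$. A correct vote increases it, whether the counter is zero, the leader is correct, or the leader is wrong. So in a round with a vote $h$,
$$u_{i+1}(x)-u_i(x)\ge\mathbb 1[h(x)=f(x)]-\tfrac12.\tag{4}$$

Put $v_i=\ln(4/\varepsilon)-\lambda^2i+\lambda u_i$ and $\mu_i=\mathbb E_x\,g(v_i(x))$. By Lemma 1, an example at $x$ survives round $i$ with probability $\kappa g(v_i(x))$ and then carries a uniform $r$-set. The survivors are thus legitimate input for $A$, with instance density $g(v_i)/\mu_i$ relative to the original distribution.

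Define $\Psi(v)=e^{-v}$ for $v\ge0$ and $\Psi(v)=1-v$ for $v<0$. Then $\Psi'=-g$, and $\Psi''\le g$ away from zero. Also $g(v+t)\le2g(v)$ for $|t|\le\ln2$. Taylor's formula gives
$$\Psi(v+t)\le\Psi(v)-t\,g(v)+t^2g(v)\qquad(|t|\le\ln2).\tag{5}$$
Let $\Phi_i=\mathbb E_x\Psi(v_i(x))$, and condition on the rounds before round $i$.

*If $A$ is called,* Eq. (4) gives $v_{i+1}\ge v_i+\lambda\xi$, where $\xi=\mathbb 1[h=f]-\frac12-\lambda$ and $|\xi|\le1$. The guarantee of $A$ gives $\mathbb E_h\mathbb E_x[g(v_i)\xi]\ge(\gamma-\lambda)\mu_i$. Since $\Psi$ is decreasing, Eq. (5) bounds the expected change of $\Phi$ by
$$-\lambda(\gamma-\lambda)\mu_i+\lambda^2\mu_i=0.$$

*If the round is skipped,* then $v_{i+1}=v_i-\lambda^2$, and Eq. (5) bounds the change by $2\lambda^2\mu_i$. By Eq. (3), $\mu_i\Pr[\text{skip}]\le m/(\kappa N)\le\varepsilon/4$.

Since $\Phi_0=\varepsilon/4$, the two cases give $\mathbb E\Phi_I\le\frac\varepsilon4(1+2\lambda^2I)$.

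If the final leader is wrong at $x$, then $u_I(x)\le0$. As $\lambda^2I\ge2\ln(4/\varepsilon)$, this implies $v_I(x)\le-\lambda^2I/2$, and so $\Psi(v_I(x))\ge1+\lambda^2I/2$. Therefore
$$\mathbb E\,\mathrm{err}(a)\le\frac\varepsilon4\cdot\frac{1+2\lambda^2I}{1+\lambda^2I/2}\le\varepsilon.\qquad∎$$

## B. Proofs for the Error Floor

### B.1. Proof of Lemma 2

**(a)** The set $\{w\in W_L:|\pi w|=1\}$ is convex, hence connected. It is covered by its $k$ closed subsets on which $(\pi w)[a]\ge1-\alpha$. These are disjoint because $\alpha<1/2$, so one of them is the whole set. The claim follows by scaling. If $W_L=\{0\}$, any class works.

**(b)** The first inequality holds because $\alpha$-stuck implies $\alpha'$-stuck. For the second, let $\pi$ be $\alpha'$-stuck, with the class $a$ from part (a). Then for every $w\in W_L$, the mass of $\pi w$ outside class $a$ is at most $\frac{\alpha'}{1-\alpha'}(\pi w)[a]$.

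Multiply $\pi$ outside class $a$ by $\omega=\frac{\alpha(1-\alpha')}{\alpha'(1-\alpha)}<1$, and normalize. The result $\pi'$ has the same support, is $\alpha$-stuck, and satisfies $\pi'\ge\omega\pi$. The objective in Eq. (2) equals $\min_b\sum_{\theta:y_\theta\ne b}\pi_\theta$, so its value at $\pi'$ is at least $\omega$ times its value at $\pi$.

**(c)** Assume the condition. Suppose that a stuck $\pi$ has a support $L$ meeting two classes, and take $a$ from part (a). Some nonzero $w\in W_L$ has $w[a]=0$. This also holds if $L$ does not meet $a$, since the condition implies $W_L\ne\{0\}$. Then $(\pi w)[a]=0<(1-\alpha)|\pi w|$, a contradiction. So every stuck distribution lies on one class, and $\phi(\alpha)=0$.

Conversely, suppose that the condition fails for $L$ and $a$. By compactness of $\{w\in W_L:|w|=1\}$, there is $\beta>0$ with $w[a]\ge\beta|w|$ on $W_L$. Let $\pi$ be proportional to $1$ on the types in $L$ of class $a$, and to $\alpha\beta$ on the rest of $L$. The mass of $\pi w$ outside class $a$ is then at most $\alpha(\pi w)[a]\le\alpha|\pi w|$. Thus $\pi$ is stuck and meets two classes, so $\phi(\alpha)>0$. ∎

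### B.2. Proof of Theorem 2

We use the regret bound for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Let $G_1,\dots,G_I\in[-C,C]^L$ be any payoff vectors, and let $\pi_i\propto\exp(\lambda\sum_{j<i}G_j)$ with $\lambda=C^{-1}\sqrt{2\ln|L|/I}$. Then, for every $\theta\in L$,
$$\frac1I\sum_iG_{i,\theta}\le\frac1I\sum_i\langle\pi_i,G_i\rangle+C\sqrt{\frac{2\ln|L|}I}.\tag{6}$$
We run one copy of this algorithm at every instance, in the spirit of approachability (Blackwell, 1956).

Fix $\gamma\in(0,\frac12-\alpha)$ and $\delta\in(0,1)$, and write $\phi=\phi(\alpha+\gamma)$.

**Claim.** *For every nonempty $L\subseteq\Theta$, there is a wrapper with expected error at most $\phi+4|L|\delta$ on all problems whose types lie in $L$. On any input, its cost is bounded by a polynomial in $m$, $1/\gamma$ and $1/\delta$.*

The theorem follows with $L=\Theta$ and $\delta=\varepsilon/(8|\Theta|)$. By Lemma 2(b), we can take $\gamma$ to be a small constant multiple of $\varepsilon$ so that $\phi\le\phi(\alpha)+\varepsilon/2$.

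We prove the claim by induction on $|L|$. If $L=\{\theta\}$, output the constant $y_\theta$. Otherwise, let $n'\ge1$ bound the number of examples used by the wrappers for the sets $L\setminus\{\theta\}$. Let $q$ be the smallest positive entry of any $Q_\theta$, and put
$$M=n'+1,\qquad\eta=\delta/M,\qquad\Lambda=1/(\gamma q\eta).$$

**Step 1: decisions.** A *decision* $b$ either predicts a class or excludes a type in $L$. Its loss on type $\theta$ is
$$\ell(\text{predict }a,\theta)=\mathbb 1[a\ne y_\theta],\qquad\ell(\text{exclude }\theta',\theta)=\phi+M\,\mathbb 1[\theta=\theta'].$$
To each distribution $\pi$ on $L$ we assign a decision $b(\pi)$ and a filter $T(\pi)$, valid on $L$, with weight $w(\pi)$.

1. If $\pi_{\theta'}<\eta$ for some $\theta'\in L$, exclude $\theta'$ and take $T=0$.
2. Otherwise, if $\pi$ is $(\alpha+\gamma)$-stuck, predict a class maximizing $\pi[a]$ and take $T=0$.
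3. Otherwise, predict class $1$, and take a valid filter with $\max_a(\pi w)[a]<(1-\alpha-\gamma)|\pi w|$.

In cases 2 and 3, $\pi$ has support $L$. A linear program of constant size tells these cases apart and finds the filter.

In case 3, set to zero the rows of $T$ for annotations that no type in $L$ produces. Then scale $T$ so that its largest row sum is one. Now $w\le1$, and some $w_\theta$ is at least $q$. Hence $|\pi w|\ge q\eta$.

For a class $a$, define a payoff vector by
$$G_\theta(\pi,a)=\ell(b(\pi),\theta)+\Lambda\,w_\theta(\pi)\big(\alpha-\mathbb 1[a\ne y_\theta]\big).$$
Its entries have absolute value at most $C=1+M+\Lambda$. We claim that
$$\langle\pi,G(\pi,a)\rangle\le\phi+\delta\quad\text{for all }\pi\text{ and }a.\tag{7}$$
In case 1, the left side is at most $\phi+M\eta=\phi+\delta$. In case 2, it is at most $\phi$ by Eq. (2). In case 3, it is at most
$$1+\Lambda\big((\pi w)[a]-(1-\alpha)|\pi w|\big)\le1-\Lambda\gamma q\eta=0.$$

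**Step 2: finding a decision rule.** Run $I=\lceil2C^2\ln|L|/\delta^2\rceil$ rounds. In round $i$, let $\pi_i(x)$ be the exponential-weights distribution for the past payoffs $G(\pi_j(x),h_j(x))$, $j<i$. The constant $\phi$ in $\ell$ cancels in this update, so the wrapper need not know it.

Draw $N_1=\lceil\Lambda m/\delta\rceil$ fresh examples, and pass each $(x,o)$ through $T(\pi_i(x))$. If at least $m$ survive, let $h_i$ be the output of $A$ on the first $m$. Otherwise let $h_i\equiv1$.

Condition on the past, and let $\mu_i=\mathbb E_{x,\theta}\,w_\theta(\pi_i(x))$. At an instance $x$, the unnormalized distribution of the new annotation is
$$\textstyle\sum_\theta\Pr[\theta\mid x]\,Q_\theta T(\pi_i(x))\in\mathrm{cone}(\mathcal B_{f(x)}).$$
So the survivors come from a $\mathcal B$-problem with target $f$. Consider
$$\Delta_i=\mathbb E_{x,\theta}\big[w_\theta(\pi_i(x))\,(\alpha-\mathbb 1[h_i(x)\ne f(x)])\big].$$
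If $A$ is called, its guarantee gives $\Delta_i$ a nonnegative expectation. Otherwise $\Delta_i\ge-\mu_i$. By Eq. (3), $\Lambda\,\mathbb E\Delta_i\ge-\Lambda m/N_1\ge-\delta$.

By Eqs. (6) and (7), every $x$ and every $\theta\in L$ satisfy
$$\frac1I\sum_iG_\theta(\pi_i(x),h_i(x))\le\phi+2\delta.$$
Choose $i$ uniformly from $\{1,\dots,I\}$, and let $\hat b(x)=b(\pi_i(x))$. Taking expectations over $(x,\theta)$ and over the run yields
$$\mathbb E\,\ell(\hat b(x),\theta)\le\phi+3\delta.\tag{8}$$

**Step 3: recursion.** Where $\hat b$ predicts a class, the final classifier returns that class. For each $\theta'\in L$, let $X'$ be the region where $\hat b$ excludes $\theta'$, and draw $N_2=\lceil|L|n'/\delta\rceil$ fresh examples. If at least $n'$ fall in $X'$, run the wrapper for $L\setminus\{\theta'\}$ on the first $n'$ and use its output on $X'$. Otherwise predict class $1$ on $X'$.

Condition on $\hat b$, and let $p=\Pr[x\in X']$. Regions with $p=0$ contribute no error. For the others, let $\zeta=\Pr[\theta=\theta'\mid x\in X']$.

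If $\zeta<1$, conditioning on both $x\in X'$ and $\theta\ne\theta'$ gives a problem with target $f$ and types in $L\setminus\{\theta'\}$. It is at total variation distance $\zeta$ from the problem conditioned only on $x\in X'$. Comparing the $n'$ training examples and one test instance under the two problems, we find that the recursive call has expected error on $X'$ at most
$$\phi+4(|L|-1)\delta+M\zeta.$$
This bound is trivial if $\zeta=1$.

By Eq. (3), the event of collecting too few examples adds at most $n'/N_2\le\delta/|L|$ to the overall error. Moreover, $p(\phi+M\zeta)$ is exactly the contribution of $X'$ to the expected loss of $\hat b$. Summing over the regions and using Eq. (8), the expected error is at most
$$(\phi+3\delta)+4(|L|-1)\delta+\delta=\phi+4|L|\delta.$$

The wrapper draws $IN_1+|L|N_2$ examples and makes at most $|L|$ recursive calls. Evaluating $\pi_i(x)$ takes $O(I)$ steps. All these quantities are polynomial in $n'$, $m$, $1/\gamma$ and $1/\delta$, and the depth of the recursion is at most $|\Theta|$. This proves the claim. ∎

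### B.3. Proof of Theorem 3

Our base learner memorizes frequent instances and otherwise answers with a constant. This idea comes from the lower bounds of Kalai & Servedio (2005) and Diakonikolas et al. (2021). We add a test that detects when the constant is inadequate, and show that no wrapper can trigger it.

By Lemma 2(b), there are $\gamma\in(0,\alpha)$ and an $(\alpha-\gamma)$-stuck $\pi$ with
$$1-\max_b\pi[b]\ge\phi(\alpha)-\varepsilon/2.$$
Let $L$ be its support, and $a$ its class from Lemma 2(a). Draw $\theta(x)\sim\pi$ independently for each $x\in\{0,1\}^d$, and set $f(x)=y_{\theta(x)}$. The hard problem draws $x$ uniformly and gives it type $\theta(x)$.

**Step 1: two separated sets.** Consider nonnegative $L\times\mathcal Z$ matrices $H$ of total mass $|H|\le1$. Write $H_\theta$ for a row, and $H[a]$ for the mass of the rows of class $a$. Among these matrices, define
$$\begin{aligned}
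V&=\{H:H_\theta\in\mathrm{cone}(\mathcal B_{y_\theta})\text{ for all }\theta\},\\
S&=\{H\in V:|H|-H[a]\ge(\alpha-\gamma)|H|+\gamma/2\},\\
K&=\{H:\text{for some filter }T,\ H_\theta=\pi_\theta Q_\theta T\text{ for all }\theta\}.
\end{aligned}$$
Both $S$ and $K$ are polytopes. If $H\in K\cap V$, its filter is valid on $L$ and its row masses are $\pi w$. Then $|H|-H[a]\le(\alpha-\gamma)|H|$, by the choice of $a$. Hence $K\cap S=\emptyset$, and there is $\sigma>0$ such that their distance in the maximum norm is at least $2\sigma$. If $S$ is empty, take $\sigma=1$.

**Step 2: the base learner.** Split the input into a first block of $d^5$ pairs and a second block of $d$ pairs.

Call $x$ *frequent* if it occurs at least $d$ times in the first block. Decode a frequent $x$ as the class $y$ for which $\mathcal B_y$ is nearest to the empirical distribution of its annotations in that block. Let $A_0$ return the classifier that uses the decoded class on frequent instances and $a$ elsewhere. Note that $A_0$ does not depend on $\theta(\cdot)$.

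From the second block, *keep* the first occurrence of each non-frequent instance, and form
$$H(\theta,z)=\tfrac1d\,\#\{\text{kept pairs }(x,z):\theta(x)=\theta\}.$$
The test *fires* if $H$ is at distance less than $\sigma$ from $S$. The base learner $A$ returns $f$ if the test fires, and the answer of $A_0$ otherwise.

**Step 3: $A$ is an $(\alpha,m)$-learner for $f$.** Fix any $\theta(\cdot)$ and any $\mathcal B$-problem with target $f$. Let $D$ be its instance distribution, and $B_x\in\mathcal B_{f(x)}$ its annotation distribution at $x$. Given the first block, put
$$\bar H_\theta=\sum_{x\text{ not frequent},\ \theta(x)=\theta}D(x)B_x ,$$
so that $\bar H\in V$. The following events hold together with probability $1-o(1)$, uniformly over all these choices.

- Every $x$ with $D(x)\ge d^{-3}$ is frequent. There are at most $d^3$ such instances, each with expected count at least $d^2$, so a Chernoff bound applies.
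- Every frequent instance is decoded correctly. There are at most $d^4$ of them, each has at least $d$ conditionally independent annotations, and the sets $\mathcal B_y$ are a positive distance apart.
- No non-frequent instance repeats in the second block. Given the first event, this fails with probability at most $d^2\cdot d^{-3}$.
- $\|H-\bar H\|_\infty<\sigma$. This follows from Hoeffding's inequality for the counts with repetitions, together with the previous event.

Assume these events. If the test fires, the error is zero. If it does not, then $\bar H\notin S$, and the error is $|\bar H|-\bar H[a]<\alpha-\gamma/2$. The expected error is therefore at most $\alpha$ for large $d$.

**Step 4: the wrapper cannot make the test fire.** Let $n=\lfloor2^{cd}\rfloor$. Draw $n$ examples in advance, and run the wrapper with $A_0$ in place of $A$. The instances are distinct except with probability $n^22^{-d}$. Condition on such a sample and on the wrapper's random bits. This fixes all of its calls and its output.

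Under this conditioning, the types $\theta(x)$ remain independent. If $x$ was observed with annotation $o$, the distribution of its type is proportional to $\pi_\theta Q_\theta(o)$. If $x$ was not observed, that distribution is $\pi$. In both cases,
$$\Pr[\theta(x)=\theta]=\pi_\theta\sum_oQ_\theta(o)\,t_x(o)$$
for some nonnegative vector $t_x$.

For a fixed call, define the filter $T(o,z)=\frac1d\sum_{x:\,(x,z)\text{ kept}}t_x(o)$. Then $\mathbb EH_\theta=\pi_\theta Q_\theta T$, so $\mathbb EH\in K$. The test can fire only if $\|H-\mathbb EH\|_\infty>\sigma$. The kept instances are distinct, so Hoeffding's inequality bounds this probability by $2|L||\mathcal Z|e^{-2d\sigma^2}$. If the test fires on none of the calls, the runs with $A$ and with $A_0$ coincide.

In the run with $A_0$, the output errs at each unobserved instance with conditional probability at least $1-\max_b\pi[b]$. Thus the expected error of the run with $A$ is at least
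$$\phi(\alpha)-\varepsilon/2-n2^{-d}-n^22^{-d}-2n|L||\mathcal Z|e^{-2d\sigma^2}.$$
For $c=\min\{1/3,\sigma^2\}$ and large $d$, this is at least $\phi(\alpha)-\varepsilon$. The bound holds on average over $\theta(\cdot)$, and hence for some fixed $\theta(\cdot)$. ∎

## C. Proofs for the Consequences

### C.1. Proof of Theorem 4

We use Lemma 2(c) throughout. Clearly (c) implies (a) and (d). Let $L$ meet at least two classes, and let $a$ be one of them.

**(b) implies (c).** Some class $b\ne a$ is exposed by $L$, say through the annotation $o$. Let row $o$ of $T$ be any member of $\mathcal B_b$, and let the other rows be zero. This filter is valid on $L$, and its weight is nonzero and vanishes on class $a$.

**(d) implies (b).** Take a valid filter into ordinary labels with $w\ne0$ and $w[a]=0$. Choose $\theta\in L$ with $w_\theta>0$, and let $b=y_\theta\ne a$. Some $o$ has $Q_\theta(o)>0$ and $T(o,b)>0$. By validity, every type in $L$ that produces $o$ has class $b$. So $b$ is exposed. Repeating the argument with $b$ in place of $a$ gives a second exposed class.

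**(a) implies (b).** Consider the filters from $\mathcal Q$ to $\mathcal Q$ that are valid on $L$ and have $w\ne0$ and $w[a]=0$. Choose such a filter $T$ for which the support of $w$ meets as few classes as possible.

Suppose that it meets at least two. By validity, for $\theta\in L$ we can write
$$Q_\theta T=\sum_{\theta':\,y_{\theta'}=y_\theta}C(\theta,\theta')\,Q_{\theta'},\qquad C\ge0.$$
Let $L'$ consist of the types $\theta'$ with $C(\theta,\theta')>0$ for some $\theta\in L$. It meets the same classes as the support of $w$. Pick one of them, $a'$, and a filter $T'$ valid on $L'$ with weight $w'\ne0$ and $w'[a']=0$.

Then $TT'$ is valid on $L$, with weight $\sum_{\theta'}C(\theta,\theta')w'_{\theta'}$ at $\theta$. This weight is nonzero by the definition of $L'$. It vanishes wherever $w$ does, and also on class $a'$. This contradicts the choice of $T$.

So the support of $w$ lies in one class $b\ne a$. Choose $\theta$ with $w_\theta>0$, and an annotation $o$ with $Q_\theta(o)>0$ whose row in $T$ is nonzero. Every type in $L$ that produces $o$ has positive weight, and hence has class $b$. So $b$ is exposed, and a second exposed class follows as before. ∎

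### C.2. Proof of Theorem 5

**(a)** For a class $a$, use the certifying mode of Appendix A.1 as a filter. Types of class $a$ get weight zero. For any other type, the uniform component contributes mass $(1-\rho)s/(k-1)$, spread uniformly over the $r$-sets of wrong classes. The biased component contributes mass at most $\rho$, also on $r$-sets of wrong classes. Its share is therefore at most $\rho'$.

Thus the filter is valid on $\Theta$, and has positive weight on every type outside class $a$. Restricting it to each $L$ and applying Lemma 2(c) gives $\phi(\alpha)=0$.

**(b)** Let $T$ be valid on $\Theta$. Suppose that $T(\bar Y,\bar Z)>0$ for two distinct $s$-sets, and choose $y\in\bar Z\setminus\bar Y$. Every type of class $y$ produces $\bar Y$ with positive probability. The filter can then output a set containing the correct class, which contradicts validity. So $T$ is diagonal, with entries $t_{\bar Y}$.

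Every distribution in $\mathcal B_y$ gives mass at least $\beta=(1-\rho')/\binom{k-1}s>0$ to each $s$-set avoiding $y$. Hence
$$Q_\theta(\bar Y)\,t_{\bar Y}\ge\beta\,w_\theta\quad\text{whenever }y_\theta\notin\bar Y.\tag{9}$$

If $w[a]=0$, then $t_{\bar Y}=0$ for every $\bar Y$ avoiding $a$. Since $s\le k-2$, for each $\theta$ some $s$-set avoids both $a$ and $y_\theta$. Eq. (9) then gives $w=0$. By Lemma 2(c), $\phi(\alpha)>0$.

Now let $\rho'=\rho$. Fix $y$, and let $\bar Y_0$ minimize $t$ among the $s$-sets avoiding $y$. Choose another such set $\bar Y_1$, and let $\theta=(y,\bar Y_1)$. Then $Q_\theta(\bar Y_0)=\beta$, so Eq. (9) gives $t_{\bar Y_0}\ge w_\theta$. But $w_\theta$ is an average, with positive coefficients, of $t$ over all $s$-sets avoiding $y$. So $t$ is constant on these sets.

Any two classes are avoided by a common $s$-set, so $t$ is constant everywhere. Thus $W_\Theta$ consists of constant vectors. Every $\pi$ with full support and $\pi[1]=1-\alpha$ is therefore stuck, which gives $\phi(\alpha)\ge\alpha$. Conversely, the identity filter is valid on every $L$, so every stuck $\pi$ has $\max_a\pi[a]\ge1-\alpha$. Hence $\phi(\alpha)=\alpha$. ∎
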